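# Optimal Estimation in Gaussian Graphical Models over Arbitrary Families of Sparsity Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of a high-dimensional concentration matrix whose graph is known only to belong to a given family. Optimal spectral norm rates have been derived for a few families, one at a time. We introduce a combinatorial parameter, the overlap radius $\omega$, and prove that it determines the rate of every family up to logarithmic factors. If the family is closed under relabeling of the variables, the minimax rate lies between $\omega/\sqrt n$ and $\omega\log^5(e\omega)/\sqrt n$. For other families, the lower bound loses at most a factor $\sqrt{\log d}$ in dimension $d$. We assume only bounded eigenvalues and $n\gtrsim\Delta^3\log^2d$, where $\Delta$ is the maximum degree. The proof rests on a container theorem: either the family carries a random pattern whose independent copies overlap little, or its members can be covered by a few small sets drawn from short lists. Up to logarithms, the resulting rate is $\Delta^{3/4}/\sqrt n$ for decomposable graphs, $\Delta^{1/2}\tau^{1/4}/\sqrt n$ for graphs of treewidth $\tau\le\Delta^2$, and $\Delta^{1/2}/\sqrt n$ for any graph known up to its labels.

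**Keywords**: Containers, Decomposable model, Minimax rate, Sparsity pattern, Spectral norm, Treewidth.

## 1 Introduction

Suppose that we observe $n$ independent copies of a $d$-dimensional vector $\boldsymbol X\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma^*)$ and wish to estimate the concentration matrix $\boldsymbol\Theta^*=(\boldsymbol\Sigma^*)^{-1}$. The nonzero off-diagonal entries of $\boldsymbol\Theta^*$ form the conditional independence graph of $\boldsymbol X$. This graph is rarely known, but something is often known about it. It may be sparse, decomposable, of small treewidth, or banded in an unknown order. Each such assumption specifies a family $\mathcal G$ of graphs. We ask how accurately $\boldsymbol\Theta^*$ can be estimated in spectral norm, as a function of $\mathcal G$.

The answer is known in several cases. For all graphs of maximum degree $\Delta$, the rate in the sparse regime is $\Delta\sqrt{\log d/n}$ (Ren et al., 2015; Cai et al., 2016). Hu and Negahban (2017) and Liu and Ren (2020) treated bandable models with a known order. For covariance matrices, there are results for row sparsity (Cai and Zhou, 2012), sparse spikes (Cai et al., 2015), and known masks or seed graphs (Levina and Vershynin, 2012; Bien, 2019). Each analysis is tailored to its family. The general theory based on metric entropy (Yang and Barron, 1999) does not apply, because it needs a loss comparable to an information distance, which here is the Frobenius norm.

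A bound that depends on the whole graph was proposed by Sun et al. (2017), whose work is our starting point. Let $\mathbf M^*$ be the sparsity pattern of $\boldsymbol\Theta^*$, that is, the zero-one matrix of its nonzero entries. Under a minimal signal strength condition, they state the rate $\|\mathbf M^*\|_2/\sqrt n\vee\sqrt{\log d/n}$ for a sequential convex estimator. El Karoui (2008) had used a related notion of sparsity for covariance thresholding. These results show that the arrangement of the edges matters. They leave open which feature of the possible patterns governs the optimal rate.

In this paper, we identify that feature. The *overlap radius* $\omega=\omega(\mathcal G)$ weighs the size of a pattern by the strength of the signal that can be hidden on it. We prove that, for every family closed under relabeling,

$$
\frac{\omega}{\sqrt n}\ \lesssim\ \text{minimax spectral norm error}\ \lesssim\ \frac{\omega\log^5(e\omega)}{\sqrt n}.\tag{1.1}
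$$

No condition is placed on the signal strength or on the total number of edges. The ratio of the two sides is polynomial in $\log\Delta$ and $\log\log d$. Evaluating $\omega$ gives the following rates, up to logarithmic factors. To our knowledge, only the last row was known in this generality.

| Family, with maximum degree $\Delta\le d^{1/3}$ | $\sqrt n\,\times$ minimax rate |
|---|---|
| Relabelings of any one graph | $\Delta^{1/2}$ |
| Geometric graphs with unknown positions, in fixed dimension | $\Delta^{1/2}$ |
| Treewidth at most $\tau$, for $\tau\le\Delta^2$ | $\Delta^{1/2}\tau^{1/4}$ |
| Decomposable graphs | $\Delta^{3/4}$ |
| All graphs | $\Delta$ |

The second, fourth and fifth families have the same largest value of $\|\mathbf M^*\|_2$, namely $\Delta+1$, yet their rates differ polynomially.

The lower bound in (1.1) uses familiar tools. It applies Fano's inequality across rows and a mixture within rows, in the spirit of Cai and Zhou (2012). The mixture is controlled by the overlap of two random patterns, as in combinatorial testing (Addario-Berry et al., 2010; Neykov et al., 2019). Our main contribution is the converse: whenever all such lower bounds fail, their failure can be turned into an estimator. The dichotomy is in the spirit of that between spread measures and small covers (Alweiss et al., 2021; Frankston et al., 2021). Its basic step is a form of dependent random choice (Fox and Sudakov, 2011; Kelley and Meka, 2023). We take the word container from Balogh et al. (2015) and Saxton and Thomason (2015), although we do not use their theorems.

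Section 2 defines the overlap radius and the estimator. Section 3 states the rates, Section 4 evaluates them for structured models, and Section 5 discusses what remains open. Proofs appear in the supplement.

**Notation**: Let $[d]=\{1,\ldots,d\}$, with $d\ge3$. We write $\|\cdot\|_2$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_{\max}$ for the spectral, Frobenius and entrywise maximum norms, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $\odot$ for the entrywise product. The indicator vector or matrix of a set $S$ is $\mathbf 1_S$. For a graph $G$ on $[d]$, the sparsity pattern $\mathbf M_G$ is the adjacency matrix plus the identity. For disjoint $U,V\subseteq[d]$, the set of pairs in $U\times V$ that are edges of $G$ is $G[U,V]$. Given $\mathcal G$, let $\Delta\ge1$ be the largest degree in any member, and let $\rho=\max_{G\in\mathcal G}\|\mathbf M_G\|_2$, so that $\sqrt\Delta\le\rho\le\Delta+1$. Put
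$$t(a)=a\log(ed/a),\qquad 1\le a\le d.$$
Then $t(a)$ increases, $t(a)/a$ decreases, and $t(a)\ge a\vee\log(ed)$. At most $e^{t(a)}$ subsets of $[d]$ have $a$ or fewer elements. Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend at most on the eigenvalue bound $K$ below.

## 2 Estimation through Containers

Let $\mathcal G$ be any family of graphs on $[d]$, and fix $K\ge2$. The parameter space $\mathcal P(\mathcal G)$ consists of the symmetric matrices that have eigenvalues in $[1/K,K]$ and are supported on $\mathbf M_G$ for some $G\in\mathcal G$.

**Definition 2.1** (Overlap Radius)**.** Let $U,V\subseteq[d]$ be disjoint and nonempty with $|V|\le d/2$, and let $\delta\ge1$ be an integer. Let $\mathcal F(U,V,\delta)$ consist of the sets $S$ such that $S\subseteq G[U,V]$ for some $G\in\mathcal G$ and each vertex of $U$ lies in exactly $\delta$ pairs of $S$. Call $(U,V,\delta,\mu)$, with $\mu>0$, *admissible* if there is a distribution on $\mathcal F(U,V,\delta)$ under which independent draws $S,S'$ satisfy
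$$
\log\mathbb E\exp\big(\mu^2|S\cap S'|\big)\le t(|U|).\tag{2.1}
$$
The overlap radius is
$$
\omega=\sup\Big\{\mu\,\delta\sqrt{|U|/|V|}:\ (U,V,\delta,\mu)\text{ is admissible}\Big\}.
$$

The factor $\delta\sqrt{|U|/|V|}=|S|/\sqrt{|U||V|}$ is at most $\|\mathbf 1_S\|_2$, with equality when $S$ is biregular. The factor $\mu$ is a signal strength, in units of the noise level. A richer family permits smaller overlaps, and hence a larger $\mu$.

Two bounds are immediate. With $s=\delta|U|$ we have $|\mathcal F(U,V,\delta)|\le d^s$, so $\mathbb P(S=S')\ge d^{-s}$, and (2.1) gives $\mu^2s\le s\log d+t(|U|)$. In the other direction, we may take for $S$ a fixed star with leaf set $U$ and center $V$. Therefore
$$
\mu^2\le2\log(ed)\ \text{ for every admissible }\mu,\qquad \sqrt{t(\Delta)}\le\omega\le\rho\sqrt{2\log(ed)}.\tag{2.2}
$$

Write $L=\log(e\omega)$. The estimator is built on the following combinatorial result.

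**Theorem 2.2** (Containers)**.** There is an absolute constant $C_1\ge1$ such that the following holds with $\Gamma=C_1\omega L^3$ and $J=\lceil2\log_2\Gamma\rceil$. Let $U,V$ be disjoint with $a=|U|\ge b=|V|\ge1$. Then there are lists $\mathcal B_0,\ldots,\mathcal B_J$ of subsets of $U\times V$ such that

1. $\log|\mathcal B_j|\le C2^jt(a)$;
2. every $B\in\mathcal B_j$ satisfies $|B|\le\Gamma^2ab/(2^jt(a))$;
3. for every $G\in\mathcal G$ there are $B_j\in\mathcal B_j$, $0\le j\le J$, whose union contains all but at most $\sqrt{ab}$ pairs of $G[U,V]$.

*Proof of Theorem 2.2.* See Section A of the supplement. □

Large containers come from short lists, and long lists hold only small containers. As a result, the largest sum of noise over a container has the same bound at every level $j$.

We now turn containers into test matrices. Fix $U,V$ as in the theorem and a level $j\le J$. For each choice of $B_i,B_i'\in\mathcal B_i$, $0\le i\le j$, form
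$$
F=(B_j\cup B_j')\setminus\bigcup_{i<j}(B_i\cup B_i').\tag{2.3}
$$
Obtain $F^\circ$ from $F$ by deleting every row and column that contains more than
$$
g_j=\frac{2\Gamma\Delta\sqrt{ab\log d}}{2^jt(a)}
$$
elements of $F$. Let $\mathcal T$ be the set of all matrices $\mathbf 1_{F^\circ}/\sqrt{ab}$ that arise in this way, over all $U$, $V$ and $j$. Define the norm
$$
\|\mathbf A\|_{\mathcal T}=\frac{\|\mathbf A\|_{\max}}{\sqrt{\log d}}\ \vee\ \max_{\mathbf T\in\mathcal T}\frac{|\langle\mathbf T,\mathbf A\rangle|}{\Gamma}.
$$
We take $n$ to be even, discarding one observation if necessary.

**Algorithm 1** Minimum distance estimation through containers.

**Input**: The family $\mathcal G$, the bound $K$, and the uncentered sample covariance matrices $\widehat{\boldsymbol\Sigma}_1,\widehat{\boldsymbol\Sigma}_2$ of the two halves of the sample.

**Step 1**: Compute the pilot estimator
$$\widetilde{\boldsymbol\Theta}\in\operatorname*{argmin}_{\boldsymbol\Theta\in\mathcal P(\mathcal G)}\ \|\widehat{\boldsymbol\Sigma}_1\boldsymbol\Theta-\mathbf I\|_{\max}\vee\|\boldsymbol\Theta\widehat{\boldsymbol\Sigma}_1\boldsymbol\Theta-\boldsymbol\Theta\|_{\max}.$$

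**Step 2**: Set $\mathbf Y=2\widetilde{\boldsymbol\Theta}-\widetilde{\boldsymbol\Theta}\widehat{\boldsymbol\Sigma}_2\widetilde{\boldsymbol\Theta}$.

**Step 3**: Return $\widehat{\boldsymbol\Theta}\in\operatorname*{argmin}_{\boldsymbol\Theta\in\mathcal P(\mathcal G)}\|\mathbf Y-\boldsymbol\Theta\|_{\mathcal T}$.

Step 2 is the bias correction of Janková and van de Geer (2015). The algorithm searches over $\mathcal G$ and does not run in polynomial time in general. Its purpose is to locate the statistical limit.

## 3 Theoretical Results

We first give the two assumptions, and then the upper and lower bounds.

### 3.1 Assumptions

**Assumption 3.1** (Structure)**.** The true concentration matrix $\boldsymbol\Theta^*$ belongs to $\mathcal P(\mathcal G)$.

Nonzero entries may be arbitrarily small. We need neither irrepresentability nor a bound on the row sums of $\boldsymbol\Sigma^*$.

**Assumption 3.2** (Sample Size)**.** We have $n\ge C_0\,\Delta\rho^2\log^2d$, where $C_0\ge128$ is a sufficiently large constant depending only on $K$.

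This holds whenever $n\gtrsim\Delta^3\log^2d$, so $d$ may grow faster than any power of $n$. Sun et al. (2017) assume $n\gtrsim(s+\Delta^2)\log d$, where $s$ counts all edges. Our condition is stronger in the degree but does not involve $s$.

### 3.2 Main Theory

**Theorem 3.3** (Rate of Convergence)**.** Let $\mathcal G$ be any family of graphs. Under Assumptions 3.1 and 3.2, with probability at least $1-3/d$, the output of Algorithm 1 satisfies
$$
\|\widehat{\boldsymbol\Theta}-\boldsymbol\Theta^*\|_2\le C\,\frac{\omega\log^5(e\omega)}{\sqrt n}.
$$

*Proof of Theorem 3.3.* See Section B of the supplement. □

The next theorem shows that no estimator can do substantially better.

**Theorem 3.4** (Minimax Lower Bound)**.** Suppose that $\mathcal G$ is closed under permutations of $[d]$ and that Assumption 3.2 holds. Then
$$
\inf_{\check{\boldsymbol\Theta}}\ \sup_{\boldsymbol\Theta^*\in\mathcal P(\mathcal G)}\mathbb P\Big(\|\check{\boldsymbol\Theta}-\boldsymbol\Theta^*\|_2\ge\frac{c\,\omega}{\sqrt n}\Big)\ge\frac14,
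$$
where the infimum runs over all estimators. For an arbitrary family, the same holds with $\omega/\sqrt{\log d}$ in place of $\omega$.

*Proof of Theorem 3.4.* See Section C of the supplement. □

Together, the two theorems reduce the minimax problem for any family to a question about its bipartite subgraphs. They also show that, up to the stated logarithms, a least favorable prior can always be taken of one simple form. It perturbs the identity on a random bipartite graph, using entries of a single magnitude and one sign per row.

## 4 Application to Structured Graphical Models

We now evaluate the overlap radius for the families in the table. The first two rows share a counting property.

**Definition 4.1** (Local Entropy)**.** A family has local entropy at most $h$, where $h\ge1$, if its members induce at most $d^{h|W|}$ distinct labeled graphs on each $W\subseteq[d]$.

The relabelings of one graph have $h=1$, because the induced graph is determined by the original labels of the vertices in $W$. This covers banded models with an unknown order, and block diagonal models with given block sizes and unknown membership. A geometric graph joins $i$ and $j$ when $\|z_i-z_j\|_2\le1$, for unknown points $z_i\in\mathbb R^r$. Any family of such graphs has local entropy at most $4r$, by Lemma E.5.

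**Proposition 4.2** (Examples)**.** Let $2\le\Delta\le d^{1/3}$.

(a) For a family of maximum degree $\Delta$ and local entropy at most $h$,
$$\sqrt{\Delta\log d}\lesssim\omega\lesssim\sqrt{h\Delta\log d}.$$

(b) For the graphs of degree at most $\Delta$ and treewidth at most $\tau$, where $1\le\tau\le\Delta^2$,
$$\Delta^{1/2}\tau^{1/4}\lesssim\omega\lesssim\Delta^{1/2}\tau^{1/4}\log^{3/4}d.$$

(c) For the decomposable, that is chordal, graphs of degree at most $\Delta$,
$$\Delta^{3/4}\lesssim\omega\lesssim(\Delta\log d)^{3/4}.$$

(d) For all graphs of degree at most $\Delta$, $\omega\asymp\Delta\sqrt{\log d}$.

*Proof of Proposition 4.2.* See Section D of the supplement. □

Thus decomposability, usually assumed for computational convenience, improves the optimal rate by a factor of about $\Delta^{1/4}$ even when the graph is unknown. In case (a), the factor $\log^5(e\omega)$ can be removed.

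**Theorem 4.3** (Sharp Rate under Small Local Entropy)**.** Suppose that $\mathcal G$ has local entropy at most $h$. Under Assumptions 3.1 and 3.2, there is an estimator $\check{\boldsymbol\Theta}$ such that, for every $x\ge1$,
$$
\|\check{\boldsymbol\Theta}-\boldsymbol\Theta^*\|_2\le Cx\sqrt{\frac{h\Delta\log d}{n}}
$$
with probability at least $1-1/x-1/d$.

*Proof of Theorem 4.3.* See Section D of the supplement. □

Combined with Theorem 3.4, this shows that every graph with $\Delta\le d^{1/3}$ that is known up to its labels has minimax rate $\sqrt{\Delta\log d/n}$. A star, a union of cliques and an expander of the same degree are equally hard, although $\|\mathbf M^*\|_2$ ranges from about $\sqrt\Delta$ to $\Delta$.

## 5 Conclusion and Discussions

One combinatorial parameter determines, up to logarithmic factors, the minimax spectral norm rate of a Gaussian graphical model over any family of graphs. Random patterns with small overlap give the lower bound, and containers give the estimator.

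Three questions remain. We do not know whether the factor $\log^5(e\omega)$ can always be removed. We have not determined the rate for sample sizes below Assumption 3.2, where the nonlinearity of matrix inversion may matter. Finally, it would be useful to know which families admit an optimal estimator that runs in polynomial time. The hardness of sparse principal component detection (Berthet and Rigollet, 2013) suggests that the relabelings of a clique do not.

# Supplementary Material

Section A proves the container theorem. Sections B and C prove the upper and lower bounds, and Section D treats the structured families. Standard results are stated in Section E.

## A The Container Theorem

### A.1 Proof of Theorem 2.2

Fix $U,V$ and write $t=t(a)$. Since $a\ge b$ and the sets are disjoint, $b\le d/2$. By (2.2), $\Delta\le\omega^2$, so $\log(e\Delta)\le2L$. All constants in this section are absolute.

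*Step 1: lists of pieces.* Consider a nonempty $U_0\subseteq U$, of size $a_0$, and an integer $1\le\delta\le\Delta$ such that $s=\delta a_0\ge b/(2L)$. Put
$$\mu=2\omega\sqrt{a_0b}/s,\qquad Q=\mu^2s/t(a_0)\le4\omega^2b/s\le8\omega^2L.$$
Since $\mu\delta\sqrt{a_0/b}=2\omega$, the tuple $(U_0,V,\delta,\mu)$ is not admissible. Hence Lemma A.1, with $t_0=t(a_0)$, applies to every distribution on $\mathcal F(U_0,V,\delta)$.

If this collection is nonempty, apply the lemma to its uniform distribution. We obtain $p\ge t(a_0)$ and a nonempty set $A\subseteq U_0\times V$ such that a fraction at least $e^{-p}/(8Q^2)$ of the members $S$ satisfy
$$
\sqrt{p|A|}\le CL\mu\,|S\cap A|.\tag{A.1}
$$
Record $A$ with index $\lceil p\rceil$, remove these members, and repeat with the uniform distribution on the rest until none remain.

There are at most $2^{d^2}$ members initially. Hence the number of rounds with index $q$ is at most $1+8Q^2e^qd^2\le e^{Cq}$, where we use $q\ge\log(ed)$ and $Q\le d^C$. An index at most $q$ can arise only if $t(a_0)\le q$, and this holds for at most $d^2e^q$ pairs $(U_0,\delta)$. For each integer $q\ge t$, let $\mathcal A_q$ consist of the sets recorded with index at most $q$, over all $(U_0,\delta)$. Then
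$$
|\mathcal A_q|\le e^{Cq}.\tag{A.2}
$$

*Step 2: every large edge set meets a piece.* We claim that, if $G\in\mathcal G$, $R\subseteq G[U,V]$ and $|R|>\sqrt{ab}$, then there are $q\ge t$ and $A\in\mathcal A_q$ with
$$
\sqrt{q|A|}\le\Lambda_0\frac{|R\cap A|}{|R|},\qquad\text{where }\Lambda_0=\tfrac12C_1\omega L^2\sqrt{ab}.\tag{A.3}
$$

Let $N_\delta$ count the vertices of $U$ that lie in at least $\delta$ pairs of $R$. We have $\sum_{\delta\le\Delta}N_\delta=|R|$ and $\sum_{\delta\le\Delta}1/\delta\le2L$. Thus some $\delta$ satisfies $\delta N_\delta\ge|R|/(2L)$. Let $U_0$ be the set of these $N_\delta$ vertices, and keep exactly $\delta$ pairs at each of them. This gives $S\subseteq R$ in $\mathcal F(U_0,V,\delta)$, of size $s\ge|R|/(2L)\ge b/(2L)$.

The set $S$ was removed in some round of Step 1, so (A.1) holds for some $(p,A)$. Set $q=\lceil p\vee t\rceil$. Then $A\in\mathcal A_q$. Moreover $q\le2pa/a_0$, because $t\le t(a_0)a/a_0$. Consequently,
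$$
\sqrt{q|A|}\le\sqrt{\frac{2a}{a_0}}\cdot CL\cdot\frac{2\omega\sqrt{a_0b}}{s}\,|S\cap A|\le C\omega L^2\sqrt{ab}\,\frac{|R\cap A|}{|R|}.
$$
This proves (A.3) for $C_1$ large enough.

*Step 3: peeling.* Fix $G\in\mathcal G$ and set $R_1=G[U,V]$, so that $|R_1|\le\Delta b\le\Delta\sqrt{ab}$. While $|R_k|>\sqrt{ab}$, choose $(q_k,A_k)$ by (A.3) and set $R_{k+1}=R_k\setminus A_k$. Each step removes at least one pair, so the process stops.

The fraction $|R_k\cap A_k|/|R_k|$ is at most $\log(|R_k|/|R_{k+1}|)$, and in the last step we bound it by one. These fractions therefore sum to at most $1+\log\Delta\le2L$. Hence
$$
\sum_k\sqrt{q_k|A_k|}\le\Lambda,\qquad\text{where }\Lambda=2L\Lambda_0=\Gamma\sqrt{ab}.\tag{A.4}
$$

*Step 4: merging.* Let $P_k=\Lambda\sqrt{q_k/|A_k|}$. By (A.4), $P_k\ge q_k\ge t$. By (A.3), $\sqrt{q_k/|A_k|}\le\Lambda_0/|R_k|\le\Gamma$, so $P_k\le\Gamma^2\sqrt{ab}\le\Gamma^2t$. We can thus assign $k$ to the level $j\in\{0,\ldots,J\}$ for which $2^jt\le P_k<2^{j+1}t$. Now
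$$q_k=\sqrt{q_k|A_k|}\,\frac{P_k}{\Lambda},\qquad|A_k|=\sqrt{q_k|A_k|}\,\frac{\Lambda}{P_k}.$$
Summing over the $k$ at level $j$ and using (A.4), we get
$$
\sum_kq_k\le2^{j+1}t,\qquad\sum_k|A_k|\le\frac{\Gamma^2ab}{2^jt}.\tag{A.5}
$$

Let $\mathcal B_j$ be the collection of all unions of finite sequences $A_k\in\mathcal A_{q_k}$ that satisfy (A.5), including the empty union. This collection does not depend on $G$, and properties 2 and 3 hold by construction. At most $2^P$ sequences of positive integers have sum at most $P$. Taking $P=2^{j+1}t$ and using (A.2) gives property 1. □

### A.2 A Technical Lemma

**Lemma A.1** (Large Overlap Yields a Container)**.** Let $S,S'$ be independent and identically distributed $s$-element subsets of a finite set $\Omega$. Let $\mu,t_0>0$, and suppose that $\mathbb E\exp(\mu^2|S\cap S'|)>e^{t_0}$. Put $Q=\mu^2s/t_0$ and $\ell=\log(eQ)$. Then there are $p\ge t_0$ and a nonempty $A\subseteq\Omega$ such that
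$$
\mathbb P\Big(\sqrt{p|A|}\le6\ell\mu\,|S\cap A|\Big)\ge\frac{e^{-p}}{8Q^2}.
$$

*Proof of Lemma A.1.* Let $Z=\mu^2|S\cap S'|$ and $\Phi=\mathbb Ee^Z$. Since $Z\le\mu^2s$, we have $Q>1$. For a tuple $I\in\Omega^k$, where $k\ge0$ and repetitions are allowed, let $\nu(I)$ be the probability that all its entries lie in $S$. Then
$$
\sum_{I\in\Omega^k}\nu(I)=s^k,\qquad\sum_{I\in\Omega^k}\nu(I)^2=\mathbb E|S\cap S'|^k.\tag{A.6}
$$
Hence $w(I)=\mu^{2k}\nu(I)^2/(k!\,\Phi)$ is a probability distribution on tuples of all lengths $k$.

When $\nu(I)>0$, define $\mathbf x^I\in[0,1]^\Omega$ by $x^I_i=\mathbb P(i\in S\mid I\subseteq S)=\nu(I,i)/\nu(I)$. The second identity in (A.6), used at lengths $k$ and $k+1$, gives
$$
\mathbb E_w[k]=\mathbb E_w\big[\mu^2\|\mathbf x^I\|_2^2\big]=z,\qquad\text{where }z=\mathbb E[Ze^Z]/\Phi.
$$
Convexity of $\beta\mapsto\log\mathbb Ee^{\beta Z}$ implies $z\ge\log\Phi>t_0$. The first identity in (A.6) gives
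$$
\mathbb E_w\big[Q^{-k}/\nu(I)\big]=\Phi^{-1}\exp(\mu^2s/Q)=e^{t_0}/\Phi\le1.
$$
By Jensen's inequality, $\mathbb E_w\log(1/\nu(I))\le z\log Q$. It follows that
$$\mathbb E_w\big[t_0+\log(1/\nu(I))\big]\le\ell z=\mathbb E_w\big[\ell\mu^2\|\mathbf x^I\|_2^2\big].$$
We can therefore fix a tuple $I$ such that, with $\mathbf x=\mathbf x^I$,
$$
p:=t_0+\log(1/\nu(I))\le\ell\mu^2\|\mathbf x\|_2^2.\tag{A.7}
$$

We next pass to a level set of $\mathbf x$. Since $\ell\le Q$, (A.7) gives $\|\mathbf x\|_2^2\ge s/Q^2$. Let $A_y=\{i:x_i\ge y\}$. The coordinates of $\mathbf x$ sum to $s$, so $y|A_y|\le s$. In the identity $\|\mathbf x\|_2^2=\int_0^12y|A_y|\,dy$, the range $y\le y_0:=1/(4Q^2)$ thus contributes at most $s/(2Q^2)\le\|\mathbf x\|_2^2/2$. Since $\int_{y_0}^1dy/y<2\ell$, some $y\in[y_0,1]$ satisfies
$$
y^2|A_y|\ge\frac{\|\mathbf x\|_2^2}{8\ell}\ge\frac{p}{8\ell^2\mu^2}.
$$

Take $A=A_y$. Given $I\subseteq S$, the variable $|S\cap A|/|A|$ lies in $[0,1]$ and has mean at least $y$. It is therefore at least $y/2$ with conditional probability at least $y/2$. On that event,
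$$\sqrt{p|A|}\le\sqrt8\,\ell\mu y|A|\le6\ell\mu|S\cap A|.$$
The unconditional probability is at least $\nu(I)y_0/2\ge e^{-p}/(8Q^2)$. □

## B Rate of Convergence in Spectral Norm

### B.1 Proof of Theorem 3.3

Step 3 of Algorithm 1 gives $\|\widehat{\boldsymbol\Theta}-\boldsymbol\Theta^*\|_{\mathcal T}\le2\|\mathbf Y-\boldsymbol\Theta^*\|_{\mathcal T}$. By Lemmas B.1 and B.3, with probability at least $1-3/d$,
$$
\|\widehat{\boldsymbol\Theta}-\boldsymbol\Theta^*\|_2\le C\Gamma L^2\|\mathbf Y-\boldsymbol\Theta^*\|_{\mathcal T}\le C\omega L^5/\sqrt n.\qquad\square
$$

### B.2 Technical Lemmas

**Lemma B.1** (Norm Comparison)**.** Let $G,G'\in\mathcal G$, and let $\mathbf D$ be symmetric and supported on $\mathbf M_{G\cup G'}$. Then $\|\mathbf D\|_2\le C\Gamma L^2\|\mathbf D\|_{\mathcal T}$.

*Proof of Lemma B.1.* Scale so that $\|\mathbf D\|_{\mathcal T}=1$. Then $\|\mathbf D\|_{\max}\le\sqrt{\log d}\le\Gamma$, by (2.2). Fix disjoint $U,V$ with $a\ge b\ge1$. Take containers $B_j$ for $G$ and $B_j'$ for $G'$ from Theorem 2.2, and define $F_0,\ldots,F_J$ by (2.3). These sets are disjoint, and they cover all but at most $2\sqrt{ab}$ nonzero entries of $\mathbf D$ in $U\times V$.

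The sum of $\mathbf D$ over $F_j^\circ$ is at most $\Gamma\sqrt{ab}$ in absolute value. Since $|F_j|\le2\Gamma^2ab/(2^jt(a))$, the number of rows and columns deleted from $F_j$ is at most
$$\frac{2|F_j|}{g_j}\le\frac{2\Gamma\sqrt{ab}}{\Delta\sqrt{\log d}}.$$
Each contains at most $2\Delta$ nonzero off-diagonal entries of $\mathbf D$. The deleted entries therefore contribute at most $4\Gamma\sqrt{ab}$. Summing over the levels,
$$
|\mathbf 1_U^{\rm T}\mathbf D\mathbf 1_V|\le\alpha\sqrt{ab},\qquad\text{where }\alpha=(5J+7)\Gamma\le C\Gamma L.
$$

By symmetry of $\mathbf D$, this holds for all disjoint $U,V$. The off-diagonal part of $\mathbf D$ has absolute row sums at most $2\Delta\alpha$. Lemma E.2 bounds its spectral norm by $C\alpha\log(2e\Delta)\le C\Gamma L^2$. The diagonal part has norm at most $\Gamma$. □

**Lemma B.2** (Bias)**.** Let $\mathbf E=\widetilde{\boldsymbol\Theta}-\boldsymbol\Theta^*$. Under Assumptions 3.1 and 3.2, with probability at least $1-1/d$, every column of $\mathbf E\boldsymbol\Sigma^*\mathbf E$ has Euclidean norm at most $C/\sqrt n$.

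*Proof of Lemma B.2.* Let $\eta$ be the objective of Step 1 at $\boldsymbol\Theta^*$. By Lemma E.1 and a union bound, $\eta\le C\sqrt{\log d/n}$ with probability at least $1-1/d$. The objective at $\widetilde{\boldsymbol\Theta}$ is no larger than $\eta$. Expanding gives
$$
(\widetilde{\boldsymbol\Theta}\widehat{\boldsymbol\Sigma}_1\widetilde{\boldsymbol\Theta}-\widetilde{\boldsymbol\Theta})-(\boldsymbol\Theta^*\widehat{\boldsymbol\Sigma}_1\boldsymbol\Theta^*-\boldsymbol\Theta^*)=\mathbf E+\mathbf E(\widehat{\boldsymbol\Sigma}_1\widetilde{\boldsymbol\Theta}-\mathbf I)+(\widehat{\boldsymbol\Sigma}_1\boldsymbol\Theta^*-\mathbf I)^{\rm T}\mathbf E.
$$
Each row and column of $\mathbf E$ has at most $2\Delta+1$ nonzero entries. Hence
$$\|\mathbf E\|_{\max}\le2\eta+2(2\Delta+1)\eta\|\mathbf E\|_{\max}.$$
Assumption 3.2 and $\rho^2\ge\Delta$ give $(2\Delta+1)\eta\le1/4$, so $\|\mathbf E\|_{\max}\le4\eta$.

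Thus $\mathbf E$ is dominated entrywise in absolute value by $4\eta(\mathbf M_G+\mathbf M_{G'})$ for some $G,G'\in\mathcal G$. It follows that $\|\mathbf E\|_2\le8\rho\eta$ and that the columns of $\mathbf E$ have norm at most $C\sqrt\Delta\,\eta$. The columns of $\mathbf E\boldsymbol\Sigma^*\mathbf E$ then have norm at most $C\rho\sqrt\Delta\log d/n\le C/\sqrt n$. □

**Lemma B.3** (Stochastic Error)**.** Under Assumptions 3.1 and 3.2, $\|\mathbf Y-\boldsymbol\Theta^*\|_{\mathcal T}\le C/\sqrt n$ with probability at least $1-3/d$.

*Proof of Lemma B.3.* We have the exact decomposition
$$
\boldsymbol\Theta^*-\mathbf Y=\mathbf E\boldsymbol\Sigma^*\mathbf E+\mathbf N,\qquad\text{where }\mathbf N=\widetilde{\boldsymbol\Theta}(\widehat{\boldsymbol\Sigma}_2-\boldsymbol\Sigma^*)\widetilde{\boldsymbol\Theta}.\tag{B.1}
$$
A test matrix $\mathbf T$ built from $(U,V,j)$ has at most $b\le t(a)$ nonzero columns, and at most $g_j$ nonzero entries in each row and column. Therefore
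$$
\|\mathbf T\|_{\rm F}^2\le\frac{2\Gamma^2}{2^jt(a)},\qquad\|\mathbf T\|_2\le\frac{g_j}{\sqrt{ab}}=\frac{2\Gamma\Delta\sqrt{\log d}}{2^jt(a)}.\tag{B.2}
$$
On the event of Lemma B.2, we have $\|\mathbf E\boldsymbol\Sigma^*\mathbf E\|_{\max}\le C/\sqrt n$ and
$$|\langle\mathbf T,\mathbf E\boldsymbol\Sigma^*\mathbf E\rangle|\le C\|\mathbf T\|_{\rm F}\sqrt{b/n}\le C\Gamma/\sqrt n.$$

Now condition on the first half of the sample, and recall that $\|\widetilde{\boldsymbol\Theta}\|_2\le K$. Lemma E.1 gives $\|\mathbf N\|_{\max}\le C\sqrt{\log d/n}$ with probability at least $1-1/d$.

There are at most $e^{2t(a)}$ pairs $(U,V)$ with $|V|\le|U|=a$. By Theorem 2.2, the number of test matrices with given $a$ and $j$ is then at most $\exp(C_22^jt(a))$, for an absolute constant $C_2$. Apply Lemma E.1 to $\widetilde{\boldsymbol\Theta}\mathbf T\widetilde{\boldsymbol\Theta}$ with $x=(C_2+3)2^jt(a)$. By (B.2),
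$$
|\langle\mathbf T,\mathbf N\rangle|\le C\Big(\frac{\Gamma}{\sqrt n}+\frac{\Gamma\Delta\sqrt{\log d}}n\Big)\le\frac{C\Gamma}{\sqrt n}
$$
for all $\mathbf T\in\mathcal T$, except with probability at most $\sum_{a,j}2\exp(-3\cdot2^jt(a))\le1/d$. □

## C The Minimax Lower Bound

*Proof of Theorem 3.4.* Choose an admissible $(U,V,\delta,\mu)$ with $\mu\delta\sqrt{a/b}\ge\omega/2$, where $a=|U|$ and $b=|V|$. Let $S$ follow a distribution that satisfies (2.1). Put $\varepsilon=\kappa\mu/\sqrt n$, with $\kappa\in(0,1]$ chosen below. We first treat families closed under permutations.

*The hypotheses.* The complement of $V$ has $d'\ge a\vee(d/2)$ elements. Lemma E.3 provides a set $\mathcal Y$ of vectors in $\{0,\pm1\}^d$ that vanish on $V$ and have exactly $a$ nonzero entries. Their pairwise Euclidean distances are at least $\sqrt a/4$, and
$$\log|\mathcal Y|\ge\frac a2\log\frac{2d'}a\ge\frac{t(a)}6.$$
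For each $\mathbf y\in\mathcal Y$, choose a permutation $\pi$ that fixes $V$ pointwise and maps $U$ onto the support of $\mathbf y$. Define
$$
\mathbf A_{\mathbf y,S}=\varepsilon\sum_{(i,j)\in S}y_{\pi(i)}\big(\mathbf e_{\pi(i)}\mathbf e_j^{\rm T}+\mathbf e_j\mathbf e_{\pi(i)}^{\rm T}\big).
$$
By (2.2) and Assumption 3.2, $\|\mathbf A_{\mathbf y,S}\|_2\le\varepsilon\rho\le1/4$. Hence $\mathbf I-\mathbf A_{\mathbf y,S}\in\mathcal P(\mathcal G)$. Let $P_{\mathbf y}$ be the law of the sample under this concentration matrix, averaged over $S$. Let $P_0$ be its law under $\mathbf I$.

*Separation.* The vector $\mathbf A_{\mathbf y,S}\mathbf 1_V=\varepsilon\delta\mathbf y$ does not depend on $S$. For $\mathbf y\ne\mathbf y'$ and any $S,S'$, this gives
$$
\|\mathbf A_{\mathbf y,S}-\mathbf A_{\mathbf y',S'}\|_2\ge\frac{\varepsilon\delta\sqrt a}{4\sqrt b}\ge\frac{\kappa\omega}{8\sqrt n}.\tag{C.1}
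$$

*Divergence.* Write $\mathbf A=\mathbf A_{\mathbf y,S}$ and $\mathbf A'=\mathbf A_{\mathbf y,S'}$, with $S,S'$ independent. A Gaussian integral gives
$$
1+\chi^2(P_{\mathbf y}\|P_0)=\mathbb E\left[\Big\{\frac{\det(\mathbf I-\mathbf A)\det(\mathbf I-\mathbf A')}{\det(\mathbf I-\mathbf A-\mathbf A')}\Big\}^{n/2}\right].
$$
Each $\mathbf B\in\{\mathbf A,\mathbf A',\mathbf A+\mathbf A'\}$ is supported on a bipartite graph, so its spectrum is symmetric about zero. Since also $\|\mathbf B\|_2\le1/2$,
$$
\tfrac12\operatorname{tr}\mathbf B^2\le-\log\det(\mathbf I-\mathbf B)=-\tfrac12\log\det(\mathbf I-\mathbf B^2)\le\tfrac12\operatorname{tr}\mathbf B^2+\tfrac12\operatorname{tr}\mathbf B^4.
$$
The logarithm of the ratio of determinants is thus at most $\operatorname{tr}(\mathbf A\mathbf A')+\frac12\operatorname{tr}(\mathbf A+\mathbf A')^4$. Here $\operatorname{tr}(\mathbf A\mathbf A')=2\varepsilon^2|S\cap S'|$, and
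$$\operatorname{tr}(\mathbf A+\mathbf A')^4\le\|\mathbf A+\mathbf A'\|_2^2\,\|\mathbf A+\mathbf A'\|_{\rm F}^2\le32\varepsilon^4\rho^2a\Delta.$$
Using $\mathrm{KL}\le\log(1+\chi^2)$, we obtain
$$
\mathrm{KL}(P_{\mathbf y}\|P_0)\le\log\mathbb E\,e^{\kappa^2\mu^2|S\cap S'|}+\frac{8\kappa^4\mu^4\rho^2\Delta a}{n}\le2\kappa^2t(a).\tag{C.2}
$$
For the first term we used Jensen's inequality and (2.1). For the second we used $\mu^4\le16\log^2d$ and Assumption 3.2.

*Conclusion.* Take $\kappa^2=1/120$, so that (C.2) is at most $\frac1{10}\log|\mathcal Y|$. By (C.1), an estimate with error below $\kappa\omega/(16\sqrt n)$ identifies $\mathbf y$. Lemma E.4 then proves the first claim.

For an arbitrary family, take $\pi$ to be the identity and apply Lemma E.3 on the coordinates in $U$, so that $d'=a$ and $\log|\mathcal Y|\ge a/3$. The same argument applies with $\kappa^2=1/(60\log(ed))$. □

## D Structured Graphical Models

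### D.1 Proofs of Proposition 4.2 and Theorem 4.3

*Proof of Proposition 4.2.* For an admissible tuple, write $a=|U|$, $b=|V|$, $s=\delta a$ and $v=\mu s/\sqrt{ab}$. Then $\omega$ is the supremum of $v$. Note that $s\le|G[U,V]|\le\Delta(a\wedge b)$ for some $G\in\mathcal G$.

(a) The lower bound follows from (2.2). For the upper bound, apply Lemma D.1 to the sets $G[U,V]$ themselves, with $m=\Delta(a\wedge b)$ and $H=h(a+b)\log d$. This gives $v^2\le Ch\Delta\log d$.

(b) Let $k=a+b$. By Lemma E.6, for each $G\in\mathcal G$ there is a rooted forest on $U\cup V$, of height at most $C\tau\log d$, in which every pair of $G[U,V]$ joins a vertex to an ancestor. There are at most $k^k$ rooted forests. Lemma D.1, with $m=Ck\tau\log d$ and $H=k\log d$, gives the first of the bounds
$$
v^2\le C\tau\log^2d\cdot\frac{a\vee b}{a\wedge b},\qquad v^2\le C\Delta^2\log d\cdot\frac{a\wedge b}{a\vee b}.
$$
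The second follows from (2.2) and $s\le\Delta(a\wedge b)$. Their product gives $v^4\le C\tau\Delta^2\log^3d$.

For the lower bound, use Lemma D.2 with $D=\Delta$ and $q=\delta=\lfloor\sqrt\tau\rfloor$. The graphs in that lemma are bipartite with one side of size $q\delta\le\tau$, so they have treewidth at most $\tau$.

(c) The treewidth of a chordal graph is its clique number minus one, which is at most $\Delta$. The upper bound thus follows from (b). For the lower bound, use Lemma D.2 with $D=\lfloor\Delta/2\rfloor$ and $q=\delta=\lfloor\sqrt D\rfloor$. Adding all edges inside $V$ turns each graph in that lemma into a split graph, which is chordal. Its degree is at most $D+q\delta\le\Delta$.

(d) The upper bound is (2.2). For the lower bound, use Lemma D.2 with $D=\delta=\Delta$ and $q=\lfloor d/(2\Delta)\rfloor$, so that $q/\delta\ge d^{1/3}/4$. □

*Proof of Theorem 4.3.* Let $\mathcal H=\{G\cup G':G,G'\in\mathcal G\}$ and $\|\mathbf A\|_{\mathcal H}=\max_{H\in\mathcal H}\|\mathbf M_H\odot\mathbf A\|_2$. Use this seminorm in Step 3 of Algorithm 1. The spectral norm error is then at most $2\|\mathbf Y-\boldsymbol\Theta^*\|_{\mathcal H}$, and we bound the two terms in (B.1).

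A matrix with at most $2\Delta+1$ nonzero entries per row has spectral norm at most $\sqrt{2\Delta+1}$ times its largest column norm. On the event of Lemma B.2, therefore, $\|\mathbf E\boldsymbol\Sigma^*\mathbf E\|_{\mathcal H}\le C\sqrt{\Delta/n}$. By Markov's inequality, it remains to prove
$$\mathbb E\|\mathbf N\|_{\mathcal H}\le C\sqrt{h\Delta\log d/n},\tag{D.1}$$
conditionally on the first half of the sample.

*Decoupling.* We follow Levina and Vershynin (2012). Let the rows of $\mathbf Z$ be the vectors $\widetilde{\boldsymbol\Theta}\boldsymbol X^{(i)}$ from the second half, and let $\mathbf Z'$ be an independent copy. Jensen's inequality and rotation of $(\mathbf Z,\mathbf Z')$ by $45^\circ$ give
$$\mathbb E\|\mathbf N\|_{\mathcal H}\le\mathbb E\|\boldsymbol\Xi\|_{\mathcal H},\qquad\text{where }\boldsymbol\Xi=\tfrac2n(\mathbf Z^{\rm T}\mathbf Z'+\mathbf Z'^{\rm T}\mathbf Z).$$
Let $\mathbf T$ be supported on some $\mathbf M_H$. Given $\mathbf Z$, the variable $\langle\mathbf T,\boldsymbol\Xi\rangle$ is centered Gaussian with standard deviation at most $\sigma\|\mathbf T\|_{\rm F}$. Here $\sigma=Cn^{-1}\max_I\|\mathbf Z_I\|_2$, and $\mathbf Z_I$ ranges over the submatrices with at most $2\Delta+1$ columns. The norm of an $m\times k$ standard Gaussian matrix exceeds $\sqrt m+\sqrt k+x$ with probability at most $2e^{-x^2/2}$ (Vershynin, 2010). A union bound and $n\gtrsim\Delta\log d$ give $\mathbb E\sigma\le C/\sqrt n$.

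*Discretization.* Let $\mathcal D=(4d)^{-1}\mathbb Z^d\cap[-2,2]^d$. Rounding a unit vector toward zero onto this grid moves it by at most $1/4$. Hence, for symmetric $\mathbf A$,
$$\|\mathbf A\|_2\le2\max\{|\mathbf u^{\rm T}\mathbf A\mathbf u|:\mathbf u\in\mathcal D,\ \|\mathbf u\|_2\le1\}.$$
Let $\mathcal Q_k$ be the set of nonzero matrices $\mathbf M_H\odot\mathbf x\mathbf y^{\rm T}$, where $H\in\mathcal H$ and $\mathbf x,\mathbf y\in\mathcal D$ are supported on a common set of $k$ vertices. Then $|\mathcal Q_k|\le d^kd^{2hk}(16d+1)^{2k}\le d^{Chk}$. By the Gaussian tail bound and a union bound,
$$
\zeta=\max_k\max_{\mathbf T\in\mathcal Q_k}\frac{|\langle\mathbf T,\boldsymbol\Xi\rangle|}{\sigma\|\mathbf T\|_{\rm F}\sqrt{hk\log d}}\qquad\text{satisfies}\qquad\mathbb E[\zeta\mid\mathbf Z]\le C.
$$

*Summation over scales.* Fix $H$ and $\mathbf u\in\mathcal D$ with $\|\mathbf u\|_2\le1$. Index the coordinates so that $|u_1|\ge|u_2|\ge\cdots$. Let $\mathbf y_l$ be the restriction of $\mathbf u$ to $I_l=\{j:2^l\le j<2^{l+1}\}$, and put
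$$\mathbf T_l=\mathbf M_H\odot\Big(\mathbf y_l+2\sum_{i<l}\mathbf y_i\Big)\mathbf y_l^{\rm T},\qquad\beta_l=\sum_{j\in I_l}\sum_i(\mathbf M_H)_{ij}u_i^2.$$
Then $\mathbf u^{\rm T}(\mathbf M_H\odot\boldsymbol\Xi)\mathbf u=\sum_l\langle\mathbf T_l,\boldsymbol\Xi\rangle$. The matrix $\mathbf T_l$ involves fewer than $2^{l+1}$ vertices, and $\|\mathbf T_l\|_{\rm F}^2\le4u_{2^l}^2\beta_l$. We also have $\sum_l\beta_l\le2\Delta+1$ and $\sum_l2^lu_{2^l}^2\le2$. The Cauchy–Schwarz inequality gives
$$|\mathbf u^{\rm T}(\mathbf M_H\odot\boldsymbol\Xi)\mathbf u|\le4\zeta\sigma\sqrt{h(2\Delta+1)\log d}.$$
Taking the maximum over $H$ and $\mathbf u$, and then expectations, proves (D.1). □

### D.2 Technical Lemmas

**Lemma D.1.** Suppose that every $G[U,V]$, $G\in\mathcal G$, is contained in one of at most $e^H$ sets, each of size at most $m$. Then every admissible $(U,V,\delta,\mu)$ satisfies $\mu^2s^2\le m\{H+t(|U|)\}$, where $s=\delta|U|$.

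*Proof of Lemma D.1.* Assign each $S$ to one of the sets that contain it. Two independent draws receive the same set with probability at least $e^{-H}$. Given that both receive a particular set, they are independent and identically distributed $s$-element subsets of it. Their expected overlap is then at least $s^2/m$, by the Cauchy–Schwarz inequality. Jensen's inequality gives $\mathbb E\exp(\mu^2|S\cap S'|)\ge\exp(\mu^2s^2/m-H)$, and (2.1) completes the proof. □

**Lemma D.2.** Let $q$ and $\delta\le D$ be positive integers with $2qD\le d$. Let $U,V$ be disjoint, with $|U|=qD$ and $|V|=q\delta$. Suppose that every bipartite graph with degree $\delta$ on $U$ and degree $D$ on $V$ is a subgraph of a member of $\mathcal G$. Then $\omega^2\ge\delta D\log(1+q/\delta)$.

*Proof of Lemma D.2.* Split $U$ and $V$ into groups of size $q$. Form $S$ by joining each group of $U$ to each group of $V$ with an independent uniform perfect matching. Then $|S\cap S'|$ is a sum of $\delta D$ independent copies of the number $f$ of fixed points of a uniform permutation of $[q]$. For $x\ge0$, we have $\mathbb E(1+x)^f=\sum_{k\le q}x^k/k!\le e^x$. With $\mu^2=\log(1+q/\delta)$, the left side of (2.1) is therefore at most $qD\le t(|U|)$. The tuple is admissible, and $\mu^2\delta^2|U|/|V|=\mu^2\delta D$. □

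## E Preliminary Lemmas

**Lemma E.1** (Hanson–Wright; see Rudelson and Vershynin, 2013)**.** Suppose that $\|\boldsymbol\Sigma^*\|_2\le K$. For $i=1,2$, any fixed matrix $\mathbf T$ and any $x>0$, with probability at least $1-2e^{-x}$,
$$|\langle\mathbf T,\widehat{\boldsymbol\Sigma}_i-\boldsymbol\Sigma^*\rangle|\le C\big(\|\mathbf T\|_{\rm F}\sqrt{x/n}+\|\mathbf T\|_2\,x/n\big).$$

**Lemma E.2** (Bilu and Linial, 2006, Lemma 3.3)**.** Let $\beta\ge\alpha>0$. Let $\mathbf A$ be symmetric, with zero diagonal and absolute row sums at most $\beta$. If $|\mathbf 1_U^{\rm T}\mathbf A\mathbf 1_V|\le\alpha\sqrt{|U||V|}$ for all disjoint $U,V$, then $\|\mathbf A\|_2\le C\alpha\log(e\beta/\alpha)$.

**Lemma E.3** (Packing)**.** For $1\le a\le d'$, there are at least $(2d'/a)^{a/2}$ vectors in $\{0,\pm1\}^{d'}$ with exactly $a$ nonzero entries and pairwise Hamming distances greater than $a/16$.

*Proof of Lemma E.3.* At least $(2d'/a)^a$ vectors have exactly $a$ nonzero entries. A Hamming ball of radius $a/16$ contains at most $(32ed'/a)^{a/16}$ vectors. Choose greedily, and use $(2d'/a)^7\ge128>16e$. □

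**Lemma E.4** (Testing)**.** Let $N\ge2$, and suppose that $\mathrm{KL}(P_i\|P_0)\le\frac1{10}\log N$ for $1\le i\le N$. Then every rule for identifying $i$ from a draw of $P_i$ has average error probability at least $1/4$.

*Proof of Lemma E.4.* For $N\ge4$, Fano's inequality bounds the success probability by $1/10+\log2/\log N\le3/5$. For $N\le3$, Pinsker's inequality bounds it by $1/2+\sqrt{(\log3)/20}<3/4$. □

**Lemma E.5** (Warren, 1968)**.** For $N\ge v$, any $N$ real polynomials of degree at most two in $v$ variables take at most $(8eN/v)^v$ sign vectors without zeros. Consequently, there are at most $d^{4rk}$ labeled geometric graphs in $\mathbb R^r$ on $k\le d$ vertices.

For the consequence, shrink the configuration slightly so that no distance equals one and the graph is unchanged. Apply the bound to the polynomials $\|z_i-z_j\|_2^2-1$ in $v=rk$ variables, and use $8ed\le d^4$. If there are fewer than $v$ polynomials, the trivial bound $2^v$ suffices.

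**Lemma E.6** (see Bodlaender et al., 1995)**.** Let $G$ have $k$ vertices and treewidth at most $\tau$. There is a rooted forest on its vertices, of height at most $(\tau+1)\log_2(2k)$, such that every edge of $G$ joins a vertex to one of its ancestors.
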